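# Rank Collapse of the Nearest Correlation Matrix under Mesh Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be obtained by sampling a continuous symmetric kernel $g$, with $g(t,t)=1$, at $n$ points of a compact metric space. We ask what happens to the nearest correlation matrix as the sample is refined, and find three situations in which its exact rank stays bounded.

First, if $g$ is real analytic on an interval and the smallest eigenvalue of $G$ is $-\nu n<0$, the rank is $O(1+|\log\nu|)$ for every $n$ and every choice of points. This order is sharp, and the statement fails for $C^\infty$ kernels. Second, if a lower bound $X\succeq\alpha I$ with $0<\alpha<1$ is imposed, then for every continuous kernel all but a bounded number of eigenvalues of the solution equal $\alpha$. Third, for equidistributed samples the rank is bounded whenever the limiting problem changes every row of $g$. On a space without isolated points, this holds for an open dense set of kernels.

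For Lipschitz kernels on a uniform grid of an interval, in the last two situations, the generalized Jacobians of Qi and Sun's Newton method at the solution have condition numbers bounded independently of $n$.

**AMS subject classifications.** 90C25, 90C22, 15A18, 65F35

## 1 Introduction

For $G\in\mathcal S^n$ with unit diagonal and $\alpha\in[0,1)$, consider

$$\begin{array}{ll}\min&\frac12\|G-X\|^2\\ \text{s.t.}&X_{ii}=1,\quad i=1,\dots,n\\ &X\succeq\alpha I.\end{array}\tag{1}$$

For $\alpha=0$ this is Higham's nearest correlation matrix problem [10]. Qi and Sun [11] treated it, together with the case $\alpha>0$, as a best approximation problem in a Hilbert space, and proved that Newton's method for its dual converges quadratically. Their model was convex interpolation in $L_2[0,1]$. They also noted [11, Remark 5.9] that partial spectral decompositions might save work, but that they did not know how the eigenvalues of the solution are distributed.

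These two points suggest a question. Suppose that

$$G_{ij}=g(t_i,t_j),\qquad t_1,\dots,t_n\in T,\tag{2}$$

where $g$ is a *kernel*, by which we mean a continuous symmetric real function on $T\times T$ with $g(t,t)=1$, and $T$ is a compact metric space. Parametric correlations between maturities [4, Ch. 6] and Gaussian functions of a geodesic distance [5] have this form, and they need not be positive semidefinite. *How does the rank of the solution of (1) behave as the sample is refined?*

We have not found this question in the literature. For $\alpha=0$, Higham [10] showed that the rank is at most the number of positive eigenvalues of $G$. That number tends to infinity under refinement if $g$ has infinitely many positive eigenvalues. So does the rank of the projection onto the semidefinite cone, whose continuum limit is studied in multidimensional scaling [1]. For random data, the rank in the related Max-Cut relaxation grows like a power of $n$; see the prediction of Hastings [9] and the recent results [3, 13]. When a correlation matrix with few factors is wanted, the rank is therefore imposed as a nonconvex constraint [7].

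We show that for sampled kernels the convex problem often produces a bounded number of factors by itself. Write $X^*$ for the solution of (1) and

$$r:=\operatorname{rank}(X^*-\alpha I).$$

Our basic result, Theorem 3.2, gives $r\le 2N$ whenever $G$ is dominated by a matrix of rank $N$ plus a positive semidefinite matrix whose diagonal is small compared with the correction that (1) makes. For analytic kernels on an interval, the unknown correction can be eliminated. Theorem 3.4 gives

$$r\le C\log\frac{4M}{\nu+\alpha},\qquad \nu:=\max\{0,-\lambda_{\min}(G)/n\},$$

provided $\nu+\alpha>0$. Here $M$ bounds $g$ on a complex neighbourhood, and $C$ depends only on that neighbourhood. For kernels that are only continuous, $r$ is bounded if $\alpha>0$ (Theorem 4.1), or if the sample is equidistributed and the limiting problem changes every row (Theorem 4.2).

These statements concern the exact rank, so they do not follow by approximating $G$ with a matrix of low rank. The mechanism is that the multipliers of the diagonal constraints act as a threshold of order $n$ on the spectrum of $G$, much as a trace-norm penalty would. The difficulty is that the multipliers vary from row to row and may vanish. We count eigenvalues after scaling by the multipliers, which is the Birman–Schwinger device from spectral theory [12]. The new ingredient is Lemma 3.1, which bounds the reciprocals of the multipliers by the same count.

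Section 2 collects the optimality conditions. Section 3 proves the basic bound and the theorem on analytic kernels. Section 4 treats continuous kernels, the continuum limit and Newton's method. Section 5 gives examples on sharpness, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm. The positive and negative parts of $A\in\mathcal S^n$ are $A_+$ and $A_-$, so that $A=A_+-A_-$. Eigenvalues are in nonincreasing order, $e_i$ is the $i$th unit vector, and $e$ is the vector of all ones. The constant $M\ge1$ always bounds the entries of $G$ in absolute value.

## 2 Preliminaries

Put $Y:=X^*-\alpha I$. Then $Y$ is the positive semidefinite matrix with diagonal $(1-\alpha)e$ that is nearest to $G$; this reduction appears in [11, §4.2] and [8]. Let

$$F(y):=\operatorname{diag}\,(G+\operatorname{Diag}[y])_+ .$$

**Theorem 2.1** [11, §1, Lemma 3.5, Cor. 3.8] *The equation $F(y)=(1-\alpha)e$ has a unique solution $y^*$, and $Y=(G+\operatorname{Diag}[y^*])_+$. Let $\lambda_a$ be the eigenvalues of $G+\operatorname{Diag}[y^*]$. For $V\in\partial_BF(y^*)$ and $H=\operatorname{Diag}[h]$,*

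$$h^TVh=\sum_{a,b}\Gamma_{ab}(P^THP)_{ab}^2$$

*for some orthogonal matrix $P$ of eigenvectors and some $\Gamma_{ab}\in[0,1]$. Here $\Gamma_{ab}$ is the first divided difference of $t\mapsto t_+$ at $(\lambda_a,\lambda_b)$, unless $\lambda_a=\lambda_b=0$.*

The Clarke Jacobian $\partial F$ is the convex hull of $\partial_BF$. Throughout we use

$$w:=-y^*,\quad W:=\operatorname{Diag}[w],\quad Z:=(G-W)_-,\quad K:=G-Y=W-Z,$$

$$\delta_i:=\|Ke_i\|/\sqrt n,\qquad \Delta:=\max_i\delta_i .$$

When $\alpha=0$, $\delta_i$ is the root mean square change made to row $i$. We have $\Delta>0$ unless $\alpha=0$ and $G\succeq0$.

**Lemma 2.2**

*(i) $w_i=\alpha+Z_{ii}\ge\alpha$ and $KY=WY$. If $w_i=0$, then $Ze_i=Ke_i=0$.*

*(ii) $(1-\alpha)w_i=\langle Ke_i,Ye_i\rangle$. Moreover $w_i\le n\delta_i$, $\Delta\le M$ and $\|Z\|_2\le2n\Delta$.*

*(iii) For all $i,j$,*

$$\|K(e_i-e_j)\|^2+\|Y(e_i-e_j)\|^2\le\|G(e_i-e_j)\|^2 .$$

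**Proof.** Part (i) follows from $K_{ii}=\alpha$, $Z\succeq0$ and $ZY=0$. It gives

$$\langle Ke_i,Ye_j\rangle=w_iY_{ij}.\tag{3}$$

Taking $j=i$ gives the identity in (ii). Since $|Y_{ij}|\le1-\alpha$, we have $\|Ye_i\|\le(1-\alpha)\sqrt n$, so $w_i\le n\delta_i$. Since $\langle Ke_i,Ye_i\rangle\ge0$, we have $\|Ke_i\|\le\|Ge_i\|\le M\sqrt n$. Also $\|Z\|_2\le\max_iw_i+\|K\|\le2n\Delta$. Finally, (3) gives

$$\langle K(e_i-e_j),Y(e_i-e_j)\rangle=(w_i+w_j)(1-\alpha-Y_{ij})\ge0,$$

and (iii) follows because $G=K+Y$. □

The formula for $w_i$ is familiar from the rank-constrained problem [7]. Part (iii) says that solving (1) never moves two rows of $Y$ further apart than the corresponding rows of $G$.

## 3 The rank of the solution

In this section we assume $\Delta>0$. Let $J:=\{i:\ w_i>0\}$. By Lemma 2.2(i), $K$, $W$ and $Z$ vanish outside $J\times J$. Define

$$R:=W_{JJ}^{-1/2}K_{JJ}W_{JJ}^{-1/2},\qquad \tau:=\operatorname{tr}R_+,\qquad \mu:=\sum_{i\in J}\frac1{w_i}.$$

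Then

$$I-R=W_{JJ}^{-1/2}Z_{JJ}W_{JJ}^{-1/2}\succeq0 .\tag{4}$$

If $\phi\in\operatorname{ran}Y$, then $Z\phi=0$, so $W_{JJ}^{1/2}\phi_J$ is fixed by $R$. Let

$$\Phi:=\{\phi\in\operatorname{ran}Y:\ \phi_J=0\}.$$

The eigenvalue $1$ of $R$ then has multiplicity at least $r-\dim\Phi$, and therefore

$$r\le\dim\Phi+\min\{\tau,\|R\|^2\}.\tag{5}$$

Small multipliers can make $\tau$ large. The next lemma limits how small they can be in terms of $\tau$ itself. This is where the unit diagonal of $G$ matters.

**Lemma 3.1** *We have*

$$\sum_{i\in J}\frac1{w_i}\Big(\alpha+\frac{\delta_i^2}{2\Delta}\Big)\le\frac32\,\tau .$$

**Proof.** We omit the subscripts $JJ$. Since $K_{ii}=\alpha$, we have $\operatorname{tr}R=\alpha\mu$, and so

$$\operatorname{tr}R_-=\tau-\alpha\mu .$$

Next,

$$n\sum_{i\in J}\frac{\delta_i^2}{w_i}=\sum_{i,j\in J}\frac{K_{ij}^2}{w_i}=\operatorname{tr}(WR^2)=\operatorname{tr}(WR_+^2)+\operatorname{tr}(WR_-^2).$$

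By (4), $R_+\preceq I$. Hence $\operatorname{tr}(WR_+^2)\le\tau\max_iw_i\le n\Delta\tau$.

By (4) again, $R_-\preceq I-R$, so $W^{1/2}R_-W^{1/2}\preceq Z$. Thus

$$\|R_-^{1/2}WR_-^{1/2}\|_2=\|W^{1/2}R_-W^{1/2}\|_2\le2n\Delta,$$

and

$$\operatorname{tr}(WR_-^2)=\operatorname{tr}\big(R_-^{1/2}WR_-^{1/2}\,R_-\big)\le2n\Delta(\tau-\alpha\mu).$$

Add the two estimates and divide by $2n\Delta$. □

We can now prove the basic bound.

**Theorem 3.2** *Let $G$ have unit diagonal and let $\Delta>0$. Suppose that $G\preceq L+S$, where $L\in\mathcal S^n$ has rank at most $N$, $S\succeq0$, and*

$$S_{ii}\le\frac\alpha3+\frac{\delta_i^2}{6\Delta},\qquad i=1,\dots,n.\tag{6}$$

*Then $r\le2N$.*

**Proof.** We first remove the rows with zero multiplier. If $i\notin J$, then $\alpha=\delta_i=0$, so (6) gives $Se_i=0$. Hence $K\phi=S\phi=0$ for $\phi\in\Phi$. If also $\phi\ne0$, then

$$\phi^TL\phi\ge\phi^TG\phi=\phi^TY\phi>0 .$$

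So $L$ is positive definite on $\Phi$. Its Schur complement $L'$, defined by

$$x^TL'x=\min_{\phi\in\Phi}\,(x+\phi)^TL(x+\phi),$$

has rank at most $N':=N-\dim\Phi$. Since $K\preceq G\preceq L+S$, every $x\in\mathbb R^n$ and $\phi\in\Phi$ satisfy

$$x^TKx=(x+\phi)^TK(x+\phi)\le(x+\phi)^TL(x+\phi)+x^TSx .$$

Therefore $K\preceq L'+S$.

Restrict this inequality to $J$ and scale it by $W_{JJ}^{-1/2}$. Weyl's inequality gives

$$\lambda_{N'+j}(R)\le\lambda_j\big(W_{JJ}^{-1/2}S_{JJ}W_{JJ}^{-1/2}\big),\qquad 1\le j\le|J|-N'.$$

The remaining eigenvalues of $R$, at most $N'$ in number, are at most $1$. By (6) and Lemma 3.1,

$$\tau\le N'+\sum_{i\in J}\frac{S_{ii}}{w_i}\le N'+\frac\tau2 .\tag{7}$$

Hence $\tau\le2N'$, and (5) gives $r\le\dim\Phi+2N'\le2N$. □

There is an elementary bound in the opposite direction.

**Proposition 3.3** *We have $\sum_{j>r}\lambda_j(G)_+\le\operatorname{tr}G_-+\alpha n$.*

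**Proof.** Since $W\succeq0$, we have $\lambda_j(Y)\le\lambda_j(G)_+$. Thus

$$(1-\alpha)n=\sum_{j\le r}\lambda_j(Y)\le\sum_{j\le r}\lambda_j(G)_+ .$$

Subtract this from $\operatorname{tr}G_+=n+\operatorname{tr}G_-$. □

When $\alpha=0$, condition (6) depends on the solution, and some $\delta_i$ may vanish. For analytic kernels we show that the $\delta_i$ dominate an analytic function with few zeros, and we choose $S$ to vanish at those zeros.

**Theorem 3.4** *Let $\Omega\subset\mathbb C$ be a bounded simply connected domain that is symmetric about the real axis and contains $[0,1]$. Let $g$ be a kernel on $[0,1]$ that extends holomorphically to $\Omega\times\Omega$ with $|g|\le M$. Let $G$ be given by (2), with arbitrary $n$ and arbitrary points in $[0,1]$, and put $\nu:=\max\{0,-\lambda_{\min}(G)/n\}$. If $\nu+\alpha>0$, then*

$$r\le C\log\frac{4M}{\nu+\alpha},$$

*where $C$ depends only on $\Omega$.*

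**Proof.** Apply a conformal map that is real on the real axis. We may then assume that $\Omega$ is the unit disc and that $t_i\in[-a,a]$, where $0<a<1$ depends only on the original domain. Since $\nu+\alpha\le2M$, the logarithm in the statement is at least $\log2$ and absorbs additive constants.

*Step 1: a family of splittings.* Write $g(z,z')=\sum c_{jl}z^jz'^{\,l}$. The coefficients are real, and Parseval's identity gives $\sum c_{jl}^2\le M^2$. For $x\in\mathbb R^n$ put $m_j=\sum_ix_it_i^j$. Then $x^TGx=\sum c_{jl}m_jm_l\le M\sum m_j^2$, that is,

$$G\preceq\Big[\frac M{1-t_it_j}\Big].$$

Let $B$ be a Blaschke product of degree $m$ with real coefficients, let $\ell\ge0$ be an integer, and put $\tilde B(z)=z^\ell B(z)$. Then $G\preceq L+S$ with

$$L_{ij}=M\,\frac{1-\tilde B(t_i)\tilde B(t_j)}{1-t_it_j},\qquad S_{ij}=M\,\frac{\tilde B(t_i)\tilde B(t_j)}{1-t_it_j}.$$

This is the classical splitting of the Szegő kernel; rational functions are used similarly for low rank approximation in [2].

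Write $\tilde B=p/q$ with real polynomials of degree at most $m+\ell$. Since $\tilde B(z)\tilde B(1/z)=1$, the polynomial $q(t)q(s)-p(t)p(s)$ is divisible by $1-ts$. The quotient has degree less than $m+\ell$ in each variable, so $\operatorname{rank}L\le m+\ell$. Moreover $S\succeq0$ and

$$S_{ii}\le\frac{Ma^{2\ell}}{1-a^2}\,B(t_i)^2 .\tag{8}$$

If $\alpha\ge\nu$, take $B=1$ and the least $\ell$ with $Ma^{2\ell}/(1-a^2)\le\alpha/3$. Theorem 3.2 then gives the result. From now on let $\nu>\alpha$.

*Step 2: an analytic minorant of the corrections.* Let $u$ be a unit vector with $Gu=-\nu nu$. Write $u=\phi+\psi$ with $\phi\in\operatorname{ran}Y$ and $\psi\in\ker Y$. By Lemma 2.2(i), $\phi^TG\phi=\phi^T(Y+W)\phi\ge0$. Hence

$$-\nu n=\phi^TG\phi+(u+\phi)^TG\psi\ge-2\|G\psi\| .$$

Define

$$h(z):=\frac1{\sqrt n}\sum_jg(z,t_j)\psi_j .$$

Then $|h|\le M$ on the disc, and $h$ is real on the real axis. Since $\|G\psi\|\ge\nu n/2$, some sample point $t_*$ has $|h(t_*)|\ge\nu/2$. Since $G\psi=K\psi$,

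$$|h(t_i)|=|\langle Ke_i,\psi\rangle|/\sqrt n\le\delta_i\qquad\text{for all }i.\tag{9}$$

*Step 3: the zeros of $h$.* Put $b=(1+a)/2$. Let $B$ be the Blaschke product formed from the zeros of $h$ in $|z|<b$, counted with multiplicity, and let $m$ be its degree. These zeros are symmetric about the real axis, so $B$ has real coefficients. The function $h_1=h/B$ is holomorphic on the disc, and $|h_1|\le M$ by the maximum principle [6].

On $[-a,a]$, each factor of $B$ has modulus at most $\kappa:=(a+b)/(1+ab)<1$. Therefore $\nu/2\le M\kappa^m$, and

$$m\le\frac{\log(2M/\nu)}{\log(1/\kappa)} .$$

The function $\log(M/|h_1|)$ is nonnegative and harmonic in $|z|<b$, and it is at most $\log(2M/\nu)$ at $t_*$. By Harnack's inequality it is at most $A\log(2M/\nu)$ on $[-a,a]$, where $A=(b+a)^2/(b-a)^2$. With (9) and $\Delta\le M$, this gives

$$\frac{\delta_i^2}{6\Delta}\ge\frac M6\Big(\frac\nu{2M}\Big)^{2A}B(t_i)^2 .$$

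Take the least $\ell$ with $a^{2\ell}\le\frac16(1-a^2)(\nu/2M)^{2A}$. Then (8) implies (6), and Theorem 3.2 gives $r\le2(m+\ell)$. Since $\nu>(\nu+\alpha)/2$, this is the stated bound. □

Call a sequence of samples *equidistributed* if its empirical measures $\pi_n$ converge weakly to a probability measure $\pi$ with full support.

**Corollary 3.5** *Let $g$ be a real analytic kernel on $[0,1]$ that is not positive semidefinite. For equidistributed samples, the ranks of the nearest correlation matrices are bounded.*

**Proof.** There is a continuous $f$ with $\iint g(t,s)f(t)f(s)\,d\pi\,d\pi<0$. Using the vector $(f(t_i))$ in the Rayleigh quotient of $G$ shows that $\liminf\nu>0$. Apply Theorem 3.4. □

## 4 Extensions

### 4.1 Continuous kernels

A kernel that is merely continuous need not admit the splitting in Theorem 3.2. In that case we bound $\mu$ directly.

Let $N(\varepsilon)$ be the least number of classes in a partition of $\{1,\dots,n\}$ such that $|G_{il}-G_{jl}|\le\varepsilon$ for all $l$ whenever $i$ and $j$ are in the same class. Under (2), uniform continuity bounds $N(\varepsilon)$ independently of the sample.

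**Theorem 4.1** *Let $G$ have unit diagonal, and put $\delta_{\min}=\min_i\delta_i$. In each of the following cases, $w>0$ and $r\le4M^2\mu^2$.*

*(i) If $\alpha>0$, then $\mu\le 2N(\alpha/2)/\alpha$.*

*(ii) If $\alpha=0$ and $\delta_{\min}>0$, then $\mu\le64M\,\delta_{\min}^{-2}\,N\big(\delta_{\min}^2/(64M)\big)$.*

*In particular, for every kernel and every $\alpha\in(0,1)$, the number of eigenvalues of $X^*$ that differ from $\alpha$ is bounded over all samples.*

**Proof.** Lemma 2.2(i) gives $w>0$, so $\Phi=\{0\}$. Since $|K_{ij}|\le2M$, (5) gives $r\le\|R\|^2\le4M^2\mu^2$.

Fix one class $D$ of a partition at scale $\varepsilon$. Let $u_i=1/w_i$ for $i\in D$ and $u_i=0$ otherwise, and put $m=\sum_iu_i$. For $i,j\in D$ we have $G_{ij}\ge1-\varepsilon$ and $Y_{ij}\le1-\alpha$. So $K_{ij}\ge\alpha-\varepsilon$, and

$$0\le u^TZu=m-u^TKu\le m+(\varepsilon-\alpha)m^2 .\tag{10}$$

In case (i), take $\varepsilon=\alpha/2$. Then $m\le2/\alpha$.

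In case (ii), take $\varepsilon=\delta_{\min}^2/(64M)$, which is at most $\delta_{\min}/2$. By Lemma 2.2(iii), the vectors $Ke_i$ with $i\in D$ are within $\varepsilon\sqrt n$ of each other. Hence $\|Ku\|\ge m\sqrt n\,\delta_{\min}/2$, while $\|Wu\|\le\sqrt n$.

Suppose that $m>64M/\delta_{\min}^2$. Then $m\ge4/\delta_{\min}$, so $\|Zu\|\ge m\sqrt n\,\delta_{\min}/4$. On the other hand, $\|Zu\|^2\le\|Z\|_2\,u^TZu\le2nM\,u^TZu$. With (10) this gives

$$\frac{m^2\delta_{\min}^2}{16}\le2Mm+\frac{m^2\delta_{\min}^2}{32},$$

which contradicts the assumption on $m$.

In both cases, summing over the classes gives the bound on $\mu$. □

### 4.2 The continuum limit

Let $\alpha=0$. We now express the hypothesis $\delta_{\min}>0$ in terms of the kernel.

For a probability measure $\pi$ on $T$, let $\mathcal C(\pi)$ be the closure in $L_2(\pi\otimes\pi)$ of the functions $\langle\sigma(t),\sigma(s)\rangle$, where $\sigma$ is a measurable map into the unit ball of $\ell_2$. Taking direct sums shows that this set is convex. Let $x^\pi$ be the projection of $g$ onto $\mathcal C(\pi)$, and put

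$$\delta(t):=\|g(t,\cdot)-x^\pi(t,\cdot)\|_{L_2(\pi)} .$$

**Theorem 4.2** *Let $g$ be a kernel on $T$, and let the samples be equidistributed with limit $\pi$. Then $\delta$ has a continuous version, and $\max_i|\delta_i-\delta(t_i)|\to0$. Moreover:*

*(i) If $\delta>0$ on $T$, the ranks of the nearest correlation matrices are bounded.*

*(ii) If $\delta=0$ on an open set on which $g$ has infinite rank, these ranks tend to infinity.*

*(iii) The hypothesis of (i) holds if $g$ is not positive semidefinite and a transitive group of homeomorphisms of $T$ preserves $g$ and $\pi$.*

*(iv) If $T$ has no isolated points, the hypothesis of (i) holds on an open dense set of kernels in the uniform norm.*

**Proof.** For $X\succeq0$ with diagonal entries at most $1$,

$$\langle G-X^*,X-X^*\rangle=\sum_iw_i(X_{ii}-1)-\langle Z,X\rangle\le0 .$$

So $X^*$ is also nearest to $G$ among all such matrices. By Lemma 2.2(iii), rows $i$ and $j$ of $X^*$ agree when $t_i=t_j$. It follows that $X^*_{ij}=x^{\pi_n}(t_i,t_j)$.

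By Skorokhod's theorem there are random variables $\xi_n\sim\pi_n$ and $\xi\sim\pi$ on one probability space $(\Theta,\mathbb P)$, with $\xi_n\to\xi$ almost surely. Primes denote evaluation on the second factor of $\Theta\times\Theta$. Define $\mathcal C(\mathbb P)$ in the same way as $\mathcal C(\pi)$.

Conditional expectation given $(\xi,\xi')$ is an orthogonal projection that fixes $g(\xi,\xi')$. It maps $\mathcal C(\mathbb P)$ onto the copy of $\mathcal C(\pi)$ inside $\mathcal C(\mathbb P)$, because it replaces $\sigma$ by $\mathbb E[\sigma\,|\,\xi]$. Hence $x^\pi(\xi,\xi')$ is the projection of $g(\xi,\xi')$ onto $\mathcal C(\mathbb P)$. The same holds for $\xi_n$. Since projections are nonexpansive,

$$x^{\pi_n}(\xi_n,\xi_n')\to x^\pi(\xi,\xi')\quad\text{in }L_2(\mathbb P\otimes\mathbb P).\tag{11}$$

Let $\rho(t,s)=\max_{v\in T}|g(t,v)-g(s,v)|$. Lemma 2.2(iii) gives $|\delta_i-\delta_j|\le\rho(t_i,t_j)$. So the function

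$$\delta^{(n)}(t):=\min_i\{\delta_i+\rho(t,t_i)\}$$

equals $\delta_i$ at $t_i$ and is $1$-Lipschitz for $\rho$. These functions are uniformly bounded and equicontinuous, and $\delta^{(n)}(\xi_n)\to\delta(\xi)$ in $L_2$ by (11). Every uniform limit point therefore equals $\delta$ almost everywhere. As $\pi$ has full support, there is only one such limit. Thus $\delta^{(n)}$ converges uniformly to a version of $\delta$ that is $1$-Lipschitz for $\rho$.

(i) We have $\liminf\delta_{\min}>0$, so Theorem 4.1(ii) applies.

(ii) The integral operator with kernel $x^\pi$ has infinite rank. Rank is lower semicontinuous under the convergence (11).

(iii) By uniqueness, $x^\pi$ is invariant, so $\delta$ is constant. It is nonzero because $g\notin\mathcal C(\pi)$.

(iv) If $g_k\to g$ uniformly, the corresponding functions $\delta$ converge in $L_2(\pi)$ and are equicontinuous. Hence they converge uniformly, which proves openness.

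For density, let $d$ be the metric and fix $\eta>0$. Choose $d_1>0$ such that $g(t,s)>1-\eta$ whenever $d(t,s)<d_1$. The function $t\mapsto\sup\{d(t,s):d(t,s)<d_1\}$ is positive and lower semicontinuous, so it exceeds some $d_0>0$ everywhere. The kernel

$$\tilde g=g+\eta\min\{d/d_0,1\}$$

then exceeds $1$ somewhere in every row. Elements of $\mathcal C(\pi)$ are bounded by $1$. So the function $\delta$ belonging to $\tilde g$ is at least $\|(\tilde g(t,\cdot)-1)_+\|_{L_2(\pi)}>0$. □

Part (iii) covers, for example, every indefinite isotropic kernel on a sphere under asymptotically uniform sampling. The density argument in (iv) uses kernels slightly larger than $1$. We do not claim density within the class $|g|\le1$.

### 4.3 Newton's method

The bound on $\mu$ has two consequences for the method of [11]. The first addresses the use of partial spectral decompositions. The second concerns the linear systems that the method solves by conjugate gradients.

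**Proposition 4.3** *Let $g$ be a kernel. Assume either that $\alpha>0$ is fixed, or that $\alpha=0$ and the hypotheses of Theorem 4.2(i) hold. There are constants $c,C>0$ such that the following hold for all large $n$.*

*(i) If $y\le y^*/2$ componentwise, then $G+\operatorname{Diag}[y]$ has at most $C$ positive eigenvalues.*

*(ii) If $g$ is Lipschitz on $[0,1]^2$ and $t_i=i/n$, then every $V\in\partial F(y^*)$ satisfies*

$$\frac cn\,I\preceq V\preceq\frac Cn\,I .$$

**Proof.** By Theorems 4.1 and 4.2, $w>0$ and $\mu$ is bounded.

(i) The number in question is at most the number of eigenvalues of $W^{-1/2}GW^{-1/2}$ above $1/2$. This is at most $4\|W^{-1/2}GW^{-1/2}\|^2\le4M^2\mu^2$.

(ii) Let $L_g>0$ be a Lipschitz constant of $g$. The identity in Lemma 2.2(ii), together with Lemma 2.2(iii), gives

$$|w_i-w_j|\le\beta|i-j|,\qquad \beta:=2ML_g/(1-\alpha).$$

Every index has at least $\lfloor n/2\rfloor$ indices on one side of it. Therefore

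$$\mu\ge\sum_{l=0}^{\lfloor n/2\rfloor}\frac1{w_i+\beta l}\ge\frac1\beta\log\Big(1+\frac{\beta n}{2w_i}\Big).$$

It follows that $w_i\ge c_1n$ for all $i$, with $c_1>0$ independent of $n$.

It suffices to consider $V\in\partial_BF(y^*)$. Put $s=\|Y\|_2+\|Z\|_2\le3Mn$. In Theorem 2.1 we have $\Gamma_{ab}\ge(\lambda_a)_+/s$ for all $a,b$. Hence

$$h^TVh\ge\frac{\operatorname{tr}(YH^2)}s\ge\frac{1-\alpha}{3Mn}\|h\|^2 .$$

Also $\Gamma_{ab}=0$ when $\lambda_a$ and $\lambda_b$ are both negative. So $h^TVh\le2\operatorname{tr}(QH^2)$, where $Q$ is the orthogonal projector onto $\ker Z$. From $QK=QW$ we obtain

$$Q_{ii}=\frac{\|QKe_i\|^2}{w_i^2}\le\frac{M^2}{c_1^2\,n}.$$

This gives the upper bound. □

## 5 Examples

The first two examples show that the bounds of Section 3 have the right order. The last two show that the hypotheses of Theorem 3.4 are needed.

**Example 5.1** (The logarithm is sharp.) For $0\le\nu_0\le1$ let

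$$g(t,s)=(1+\nu_0)\sum_{j\ge1}2^{-j}\cos2\pi j(t-s)-\nu_0,\qquad t_i=i/n .$$

These kernels satisfy the hypotheses of Theorem 3.4 with the same $\Omega$ and $M$. The matrix $G$ is circulant. It has $\operatorname{tr}G_-\le\nu_0n$, and $\nu\to\nu_0$ as $n\to\infty$. Each frequency $1\le j<n/2$ contributes two eigenvalues of size at least $2^{-j-1}n$. If $r<n-2$, then $\lambda_{r+1}(G)\ge2^{-r/2-2}n$. For $\nu_0+\alpha>0$, Proposition 3.3 therefore gives

$$r\ge\min\Big\{n-2,\ 2\log_2\frac1{\nu_0+\alpha}-4\Big\}.$$

**Example 5.2** (The exponential kernel with a lower bound.) Let $g(t,s)=e^{-\beta|t-s|}$ on $[0,1]$, with $\beta>0$, and let $\alpha>0$. This is the covariance of an Ornstein–Uhlenbeck process. Conditioning on its values at $0,1/m,\dots,1$ writes $G=L+S$, with $S\succeq0$, $\operatorname{rank}L\le m+1$ and

$$S_{ii}\le\tanh\frac\beta{2m}\le\frac\beta{2m}.$$

Theorem 3.2 with $m=\lceil3\beta/(2\alpha)\rceil$ gives

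$$r\le3\beta/\alpha+4\qquad\text{for every sample.}$$

The $j$th eigenvalue of the integral operator is $2\beta/(\beta^2+\omega_j^2)$, where $(j-1)\pi<\omega_j<j\pi$. On the uniform grid, Proposition 3.3 therefore gives

$$\liminf_{n\to\infty}r\ge\big(2/\pi^2-o(1)\big)\,\beta/\alpha\qquad\text{as }\alpha\downarrow0 .$$

So Theorem 3.2 is sharp here up to a constant factor. By contrast, the number of eigenvalues of $G$ above $\alpha$ tends to infinity with $n$.

**Example 5.3** (Smoothness does not suffice.) Let $\varphi\in C^\infty[0,1]$ be strictly increasing on $[0,\frac12]$ and constant on $[\frac12,1]$. Let $\chi\in C^\infty[0,1]$ be nonnegative and vanish exactly on $[0,\frac12]$. Put $\alpha=0$ and

$$g(t,s)=e^{-(\varphi(t)-\varphi(s))^2}+\chi(t)\chi(s)(t-s)^2 .$$

This kernel exceeds $1$ at some points, so it is not positive semidefinite. Let $Y$ and $K$ be the samples of the two terms, and put $W=\operatorname{Diag}[Ke]$.

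The matrix $Z=W-K$ is a graph Laplacian, so $Z\succeq0$. Also $ZY=0$, because $K_{ij}\ne0$ implies that rows $i$ and $j$ of $Y$ agree. Hence $Y=(G-W)_+$, and $X^*=Y$ by Theorem 2.1. Its rank is at least the number of distinct sample points in $[0,\frac12]$.

**Example 5.4** (Two variables.) On $[0,\pi/2]\times[0,1]$, take the analytic kernel

$$g(t,s)=\cos t_1\cos s_1\,e^{-(t_2-s_2)^2}+\sin t_1\sin s_1\,\big(1+(t_2-s_2)^2\big),$$

and let $\alpha=0$. Place $n/2$ equally spaced points on each of the edges $t_1=0$ and $t_1=\pi/2$. Then $G$ is block diagonal, and so is $X^*$. The second block keeps $\nu$ bounded away from zero. The first block is a positive definite correlation matrix and is left unchanged. Thus $r\ge n/2$, and Theorem 3.4 does not extend to arbitrary samples in two variables.

## 6 Conclusion

Under the hypotheses of Corollary 3.5, Theorem 4.1(i) or Theorem 4.2(i), refining the sample adds rows to the solution of (1) while its number of factors stays bounded. For analytic kernels on an interval, that number is at most logarithmic in the reciprocal of $\nu+\alpha$, and this order is attained.

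Two questions remain open. We do not know whether Corollary 3.5 holds for equidistributed samples from a connected domain in several variables; Example 5.4 does not exclude it. Also, Proposition 4.3 controls the Newton systems at the solution, but it does not show that the number of Newton iterations is independent of the mesh.
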